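\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ab}{\bar\alpha}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}

\title{Distributed Q-Learning for Stochastic LQ Control with Arbitrary
Sensor Gains: Global Convergence and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns infinite-horizon linear-quadratic control with random
coefficients of unknown law. A sensor network learns the optimal Q-matrix by the
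recursion of Zhang, Xu and Li, in which each sensor multiplies its innovation by
its own matrix gain. We show that this recursion can converge to a nonsymmetric
root of the Riccati equation whose feedback is not stabilizing. After a local
safeguard is added, it converges almost surely, for all gains and initial values,
if and only if the control problem is well posed. The safeguard then acts only
finitely often. Our main result is a finite-time bound for the unmodified
recursion with suitable steps. After $K$ rounds, the relative error at every
sensor has leading term of order $H/\sqrt K$, where $H$ is the effective horizon,
and the learned feedback has relative excess cost of leading order $H^2/K$. No
method, even a centralized one, improves these orders by more than logarithmic
factors. The proof rests on Cauchy estimates for the Riccati flow on a ball of
complex matrices.
\end{abstract}

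\section{Introduction}

Random coefficients enter a linear model whenever a channel drops packets, a
sampling period fluctuates or a physical parameter changes from step to step.
Linear-quadratic (LQ) control of such models is well understood when the law of
the coefficients is available. Wonham \cite{won} treated state-dependent noise in
continuous time. Athans-Ku-Gershwin \cite{akg} showed that the infinite-horizon
cost becomes infinite once the uncertainty passes a threshold. De Koning
\cite{dk} solved the infinite-horizon problem through a generalized algebraic
Riccati equation (ARE).

When the law is unknown, the ARE has to be solved from samples.
Coppens-Patrinos \cite{cp} inserted a sample covariance into the ARE and proved
that the excess cost is $O(1/K)$ for a large number $K$ of samples.
Du-Meng-Zhang \cite{du} introduced a Q-learning recursion that estimates no
model, and proved that it converges almost surely (a.s.) exactly when the problem
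is well posed. Zhang-Xu-Li \cite{zxl} distributed this recursion over $N$ sensors
with matrix gains $L_i$ satisfying $\sum_iL_i=NI$. Their main theorem asserts
a.s.\ convergence to the optimal Q-matrix whenever the ARE has a positive
definite solution. Zhang-Xu-Fu-Li \cite{zxfl} later applied stochastic
approximation to a problem with two controllers. For general distributed
stochastic approximation, Bianchi-Fort-Hachem \cite{bfh}, Lei-Chen \cite{lc} and
Thoppe-Kumar \cite{tk} obtained asymptotic results under Lyapunov or convergence
hypotheses. Finite-time theory is most complete for finite Markov decision
processes. There, Wainwright \cite{wai} gave bounds based on order comparisons,
Li-Cai-Chen-Wei-Chi \cite{li} proved that ordinary Q-learning misses the minimax
sample size by one factor of the horizon, and Maity-Zhu-Mitra-Heath \cite{mai}
obtained a linear speedup over networks for a variance-reduced variant.

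Two questions remain for the LQ recursions. The first concerns the gains.
Multiplication by $L_i$ preserves neither symmetry nor the semidefinite order, so
the comparison argument of \cite{du} does not apply, and the boundedness proof in
\cite{zxl} is written for a recursion from which the $L_i$ are absent. The second
concerns speed: we are aware of no finite-time bound for either recursion. This
paper answers both questions.
\begin{enumerate}
\item The convergence statement of \cite{zxl} fails for general gains, even with
perfect averaging (Section 4). We add a local gate that restores it for all
gains, all initial values and all Robbins--Monro steps, over directed and
time-varying networks. Solvability of the ARE is then necessary and sufficient
for convergence.
\item For the recursion without the gate, started from the cost matrix, we prove
a finite-time bound with absolute constants. In the Gaussian model of \cite{zxl}
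its leading term is of order $H/\sqrt K$, where $H$ is the effective horizon.
This term does not depend on the graph or on the gains, and depends on the
dimension only through a logarithm. With independent samples and unit gains it
improves to $H/\sqrt{NK}$.
\item We prove matching lower bounds for the leading terms, both for the Q-matrix
and for the controller. For nonnegative scalar gains on a given network, which
includes the algorithm of \cite{du}, relative error $\varepsilon$ is reached in
$\tilde O(H^2/\varepsilon^2)$ rounds for every $\varepsilon\in(0,1]$. The loss
found in \cite{li} therefore does not occur in LQ control.
\end{enumerate}

Several tools are borrowed. The normalizing change of variables and the argument
from boundedness to solvability come from \cite{du}. Subtraction of an averaged
noise process is due to Tsitsiklis \cite{tsi}, and averaging of iterates to
Ruppert and to Polyak-Juditsky \cite{pj}. The gate is a relative of expanding
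truncations \cite{lc}. We expand the error by a discrete Alekseev formula, as
Thoppe-Borkar \cite{tb} did for stochastic approximation and Bishop-Del Moral
\cite{bd} for Riccati diffusions. Contraction properties of linear fractional and
Riccati maps go back to Redheffer \cite{red} and Bougerol \cite{bou}. What we add
is that the mean Q-learning flow is a holomorphic self-map of a matrix ball.
Cauchy's estimates then bound its first two derivatives without any factor of
$H$, and they apply to nonsymmetric iterates.

Section 2 states the problem and collects deterministic estimates. Section 3
presents the algorithm and its analysis, which leads to the main result,
Theorem \ref{th:main}. Section 4 gives the counterexample, and Section 5
concludes.

\emph{Notations:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm,
$\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_\infty$ the largest absolute row
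sum. We write $\sym X=(X+X^T)/2$, and $\col(\cdot,\cdot)$ stacks its arguments.
Matrix inequalities refer to the semidefinite order on symmetric matrices. For
$U>0$, put $\|X\|_U=\|U^{-1/2}XU^{-1/2}\|$. For real $t$, put
$[t]_0^1=\min\{1,\max\{0,t\}\}$. The symbol $\tilde O$ hides absolute constants
and logarithmic factors.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

The system and the cost are
\begin{equation}\label{sys}
x(k+1)=A(k)x(k)+B(k)u(k),\qquad
J=\E\sum_{k=0}^\infty\big[x(k)^TQx(k)+u(k)^TRu(k)\big],
\end{equation}
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $Q>0$ and $R>0$. The input
$u(k)$ may depend on the coefficients before time $k$. The matrices
$\Upsilon(k)=[A(k)\ \ B(k)]$ are independent copies of a matrix $\Upsilon$ of
unknown law with $\E\|\Upsilon\|^4<\infty$. The model of \cite{zxl} is the
special case
\begin{equation}\label{gauss}
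A(k)=A+\bar A\omega(k),\qquad B(k)=B+\bar B\omega(k),\qquad
\omega(k)\sim\mathcal N(\mu,\sigma^2).
\end{equation}
We put $d=n+m$ and $S=\diag(Q,R)$. A feedback is called stabilizing if
$\E\sum_k|x(k)|^2<\infty$ for every $x(0)$. The task is to learn the optimal
feedback from samples of $\Upsilon$.

\subsection{Preliminaries}

Partition a $d\times d$ matrix $G$ according to $(x,u)$, let $\dagger$ denote the
pseudoinverse, and define
\begin{gather*}
\Pi(G)=G_{xx}-G_{xu}G_{uu}^\dagger G_{ux},\qquad
\Gamma(G)=-G_{uu}^\dagger G_{ux},\\
\M(V)=\E[\Upsilon^TV\Upsilon],\qquad \Phi(G)=S+\M(\Pi(G)).
\end{gather*}
Here $G$ need not be symmetric. If $G_{uu}$ is invertible, then
\begin{equation}\label{schur}
Gy=\col(\Pi(G)x,0)\qquad\text{for } y=\col(x,\Gamma(G)x).
\end{equation}
For $G>0$, the number $x^T\Pi(G)x$ is the minimum over $u$ of the quadratic form
of $G$ at $\col(x,u)$. Thus $\Pi$ is monotone on positive definite matrices. It
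is also homogeneous of degree one. If $G$ is real and $\sym G>0$, then $G_{uu}$
is invertible, and \eqref{schur} gives
\begin{equation}\label{sympi}
\sym\Pi(G)\ge\Pi(\sym G)>0 .
\end{equation}
The ARE of problem \eqref{sys} is
\begin{equation}\label{are}
P=\Pi(S+\M(P)).
\end{equation}

\begin{lemma}[{\cite[Theorem 1.1]{du}}]
The optimal cost is finite for every $x(0)$ if and only if \eqref{are} has a
solution $P>0$. In that case $P$ is unique, the optimal cost is $x(0)^TPx(0)$,
the matrix $G^*=S+\M(P)$ satisfies $\Phi(G^*)=G^*$, and the feedback
$u=\Gamma(G^*)x$ is optimal.
\end{lemma}

When $P$ exists, we measure errors in the relative norm $\|X\|_*=\|X\|_{G^*}$ and
put
\[
H=\|G^*\|_S\ge1,\qquad \lambda=1-1/H .
\]
Under the optimal feedback, $\E[x(k)^TPx(k)]\le\lambda^kx(0)^TPx(0)$, so $H$ acts
as an effective horizon. Note that $\|X\|_S\le H\|X\|_*$.

We often use \emph{normalized coordinates}. Let
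\[
T=\begin{bmatrix}I&0\\ \Gamma(G^*)&I\end{bmatrix}
\begin{bmatrix}P^{-1/2}&0\\0&(G^*_{uu})^{-1/2}\end{bmatrix}.
\]
Then $T^TG^*T=I$. By \eqref{schur}, $\Pi(T^TGT)=P^{-1/2}\Pi(G)P^{-1/2}$ whenever
$G_{uu}$ is invertible. Replace $G$, $S$, $\Upsilon$ and each gain $L_i$ by
$T^TGT$, $T^TST$, $P^{1/2}\Upsilon T$ and $T^TL_iT^{-T}$. The recursions below
keep their form, $\|\cdot\|_*$ becomes $\|\cdot\|$, and
\begin{equation}\label{norm}
G^*=I,\qquad P=I,\qquad S+\M(I)=I,\qquad 0\le\M(I)\le\lambda I .
\end{equation}
In these coordinates, the next lemma replaces order intervals by balls.

\begin{lemma}\label{lem:ball}
Assume \eqref{norm}. Let $a\ge1$ and $a-1\le\varrho\le a$, and let $G$ and $V$ be
complex matrices.
\begin{itemize}
\item[(i)] If $\|G-aI\|\le\varrho$ and $G_{uu}$ is invertible, then
$\|\Pi(G)-aI\|\le\varrho$. Invertibility is automatic if $\varrho<a$.
\item[(ii)] If $\|V-aI\|\le\varrho$, then
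$\|S+\M(V)-(1+\lambda(a-1))I\|\le\lambda\varrho$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $u=\Gamma(G)x$. By \eqref{schur},
$(G-aI)\col(x,u)=\col((\Pi(G)-aI)x,-au)$. Hence
\[
|(\Pi(G)-aI)x|^2+a^2|u|^2\le\varrho^2(|x|^2+|u|^2),
\]
and the bound follows from $\varrho\le a$. The last claim follows from
$\|G_{uu}-aI\|\le\varrho$.

(ii) Let $U=(\lambda I-\M(I))^{1/2}$. The matrix to be bounded equals
$\M(V-aI)-(a-1)U^2$. For unit vectors $y$ and $z$, its sesquilinear form has
modulus at most $\varrho\,(\E[|\Upsilon y||\Upsilon z|]+|Uy||Uz|)$. This is at
most $\varrho\lambda$ by the Cauchy--Schwarz inequality, because
$\E|\Upsilon y|^2+|Uy|^2=\lambda$.
\end{proof}

Put $F(E)=\Phi(I+E)-I$. The maps $F$ and $E\mapsto\Pi(I+E)-I$ are holomorphic on
the complex ball $\{\|E\|<1\}$. Lemma \ref{lem:ball} with $a=1$ gives, on this
ball,
\begin{equation}\label{contr}
\|\Pi(I+E)-I\|\le\|E\|,\qquad\|F(E)\|\le\lambda\|E\| .
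\end{equation}
Let $\psi$ be any holomorphic matrix function on the ball with
$\|\psi\|\le\beta$. Cauchy's estimates for $z\mapsto\psi(E+zZ)$ on the disc
$|z|<\theta/\|Z\|$ yield
\begin{equation}\label{cauchy}
\|\psi'(E)[Z]\|\le\frac{\beta\|Z\|}{\theta},\qquad
\|\psi''(E)[Z,Z]\|\le\frac{2\beta\|Z\|^2}{\theta^2}
\qquad\text{for }\|E\|\le1-\theta .
\end{equation}

The quality of a learned feedback will be read from the Bellman residual, by a
Galerkin orthogonality argument. The feedback is regarded as fixed and is applied
to a fresh trajectory of \eqref{sys}.

\begin{lemma}\label{lem:ctrl}
Let $G$ be real with $\sym G>0$ and $\|\Phi(G)-G\|_S\le\theta<1$. Then
$u=\Gamma(G)x$ is stabilizing, and its cost is at most
$x(0)^TPx(0)/(1-\theta^2)$.
\end{lemma}

\begin{proof}
Write $G=S+\Delta+\M(\Pi(G))$, and let $y(k)=\col(x(k),\Gamma(G)x(k))$ be the
closed-loop trajectory. Let $z(k)$ be any adapted state-input trajectory with
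finite second moments, with state part $z_x(k)$ and driven by the same
coefficients. By \eqref{schur},
\begin{equation}\label{gal}
\E[z_x(k)^T\Pi(G)x(k)]
=\E[z(k)^T(S+\Delta)y(k)]+\E[z_x(k+1)^T\Pi(G)x(k+1)].
\end{equation}
Put $\langle z,y\rangle=\E\sum_kz(k)^TSy(k)$. Taking $z=y$ and using
\eqref{sympi} gives $(1-\theta)\langle y,y\rangle\le x(0)^T\Pi(G)x(0)$. So the
feedback is stabilizing, and $P$ exists.

Let $y^*$ be the optimal trajectory from $x(0)$ and take $z=y-y^*$, so that
$z_x(0)=0$. Summing \eqref{gal} gives $\E\sum_kz(k)^T(S+\Delta)y(k)=0$. The same
identity for $G^*$ gives $\langle z,y^*\rangle=0$. Therefore
\[
\langle z,z\rangle=\langle z,y\rangle
\le\theta\langle z,z\rangle^{1/2}\langle y,y\rangle^{1/2},\qquad
\langle y,y\rangle=\langle y^*,y^*\rangle+\langle z,z\rangle
\le\langle y^*,y^*\rangle+\theta^2\langle y,y\rangle .\qedhere
\]
\end{proof}

We also use two martingale results. The first is the Robbins--Siegmund theorem
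\cite{rs}. If $V_k,u_k\ge0$ are adapted and
$\E[V_{k+1}\mid\F_k]\le V_k-u_k+c_k$ with summable constants $c_k\ge0$, then
a.s.\ $V_k$ converges and $\sum_ku_k<\infty$. The second is the inequality of
Ricard-Xu \cite{rx}. For $t\ge2$, matrix martingale differences $M_j$ and the
Schatten norm $\|\cdot\|_{(t)}$,
\begin{equation}\label{rx}
\Big(\E\Big\|\sum_jM_j\Big\|_{(t)}^t\Big)^{2/t}
\le(t-1)\sum_j\big(\E\|M_j\|_{(t)}^t\big)^{2/t}.
\end{equation}

\section{Main Results}

\subsection{The Distributed Q-Learning Algorithm}

In round $k$, sensor $i$ uses a sample $\Upsilon_i(k)$ and gives weight
$w_{ij}(k)$ to the estimate of sensor $j$. This weight is zero unless $j=i$ or
$j$ transmits to $i$. Two assumptions are in force throughout.

\begin{assumption}\label{as:net}
The matrices $W(k)=[w_{ij}(k)]$ are deterministic and doubly stochastic. For some
$\tau\ge1$ and all $k\ge j$,
$\|W(k-1)\cdots W(j)-\mathbf 1\mathbf 1^T/N\|_\infty\le4e^{-(k-j)/\tau}$.
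\end{assumption}

\begin{assumption}\label{as:sam}
Samples from different rounds are independent, and each has the law of
$\Upsilon$. Within a round they are either all equal (\emph{common samples}, as
in \cite{zxl}) or independent.
\end{assumption}

Let $L_1,\dots,L_N$ be any real $d\times d$ matrices with $\sum_iL_i=NI$. For
example, $L_i/N$ may select the rows of the innovation that sensor $i$ observes.
Given deterministic real initial matrices and deterministic steps
$\alpha(k)\in(0,1]$, the sensors run
\begin{equation}\label{alg}
\begin{aligned}
G_i(k+1)&=\sum_jw_{ij}(k)G_j(k)+\alpha(k)L_iY_i(k),\\
Y_i(k)&=S+\Upsilon_i(k)^T\Pi_k(G_i(k))\Upsilon_i(k)-G_i(k).
\end{aligned}
\end{equation}
The \emph{plain algorithm} has $\Pi_k=\Pi$ and is the recursion of \cite{zxl}.
The \emph{gated algorithm} has $\Pi_k(G)=\chi_k(G)\Pi(G)$, where
\[
\chi_k(G)=\big[4\lambda_{\min}(S^{-1}\sym G)-1\big]_0^1\;
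\big[2-\|G\|_S/r_k\big]_0^1 .
\]
The gate equals one when $\sym G\ge S/2$ and $\|G\|_S\le r_k$. It needs no
communication and no knowledge of the law, and it is unchanged by normalization.
For the gated algorithm we always assume
\begin{equation}\label{rm}
\sum_k\alpha(k)=\infty,\qquad\sum_k\alpha(k)^2r_k^8<\infty,\qquad
1\le r_k\le r_{k+1}\le r_k+\alpha(k),\qquad r_k\to\infty .
\end{equation}

\begin{remark}
Condition \eqref{rm} can be met whenever $\sum\alpha(k)=\infty$ and
$\sum\alpha(k)^2<\infty$. Choose $1\le r_k'\uparrow\infty$ with
$\sum\alpha(k)^2(r_k')^8<\infty$, and set $r_0=1$ and
$r_{k+1}=\min\{r'_{k+1},r_k+\alpha(k)\}$. For $\alpha(k)=(k+2)^{-\gamma}$ with
$1/2<\gamma\le1$, one may take $r_k=1+\log(1+k/2)$.
\end{remark}

\begin{remark}
In \cite{zxl} the weight matrix is the identity minus the unweighted graph
Laplacian. For a connected graph with $N\ge2$ this matrix has an eigenvalue at
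most $-1$, so the Laplacian must be rescaled for the geometric mixing bound used
there to hold. Assumption \ref{as:net} holds on every connected undirected graph
once the Laplacian is divided by a number larger than the maximum degree.
\end{remark}

Let $\F_k$ be generated by the samples before round $k$. Put
\[
\bar G(k)=\frac1N\sum_iG_i(k),\qquad D(k)=\max_i\|G_i(k)-\bar G(k)\|,\qquad
\Phi_k(G)=S+\M(\Pi_k(G)).
\]
Averaging \eqref{alg} over the sensors gives
\begin{equation}\label{avg}
\bar G(k+1)=(1-\alpha(k))\bar G(k)
+\alpha(k)\big[\Phi_k(\bar G(k))+\xi(k)+b(k)\big],
\end{equation}
where, with the argument $k$ omitted,
\begin{align*}
\xi&=\frac1N\sum_iL_i\big[\Upsilon_i^T\Pi_k(\bar G)\Upsilon_i
-\M(\Pi_k(\bar G))\big],\\
b&=\frac1N\sum_iL_i\big[\Upsilon_i^T(\Pi_k(G_i)-\Pi_k(\bar G))\Upsilon_i
-(G_i-\bar G)\big].
\end{align*}
The term $\xi(k)$ has zero mean given $\F_k$. For common samples the gains cancel
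from it. Unrolling \eqref{alg} from a time $s\le k$ and subtracting the average
gives the consensus estimate
\begin{equation}\label{cons}
D(k)\le4e^{-(k-s)/\tau}D(s)
+4\sum_{j=s}^{k-1}e^{-(k-1-j)/\tau}\alpha(j)\max_i\|L_iY_i(j)\| .
\end{equation}

\subsection{Boundedness of the Distributed Algorithm}

We first show that the gated sensors reach consensus and follow the mean
recursion, whether or not the ARE is solvable.

\begin{lemma}\label{lem:track}
For the gated algorithm there are random matrices $X(k)$ and $e(k)$ such that,
a.s., $G_i(k)-X(k)\to0$ for every $i$, $e(k)\to0$, and
\begin{equation}\label{X}
X(k+1)=(1-\alpha(k))X(k)+\alpha(k)\big[\Phi_k(X(k))+e(k)\big].
\end{equation}
\end{lemma}

\begin{proof}
Constants $C$ in this proof may depend on the data but not on time. On the convex
set $\{\sym G\ge S/4,\ \|G\|_S\le2r_k\}$ we have $\|G_{uu}^{-1}\|\le C$, so $\Pi$
and its derivative are bounded there by $Cr_k^2$. The gate is $C$-Lipschitz and
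vanishes outside this set. Hence $\Pi_k$ is bounded by $Cr_k^2$ and is
$Cr_k^2$-Lipschitz on all of $\mathbb R^{d\times d}$.

Let $g_k$ and $h_k$ be the $L^2$ norms of $\|\bar G(k)\|$ and $D(k)$. By
\eqref{alg} they are finite, and
\[
\|Y_i(k)\|_{L^2}\le Cr_k^2+g_k+h_k,\qquad
g_{k+1}\le(1-\alpha(k))g_k+C\alpha(k)(r_k^2+h_k).
\]
Put $h_k^*=\max_{s\le j\le k}h_j$. The second inequality gives
$g_j\le g_s+C(r_k^2+h_k^*)$ for $s\le j\le k$. Then \eqref{cons} gives
\[
h_k^*\le4h_s+C\Big(\sup_{j\ge s}\alpha(j)\Big)(r_k^2+g_s+h_k^*).
\]
Fix $s$ so large that the coefficient of $h_k^*$ on the right is at most $1/2$.
It follows that $g_k+h_k\le Cr_k^2$, and so $\|Y_i(k)\|_{L^2}\le Cr_k^2$, for all
$k$.

Apply \eqref{cons} again, now from time $0$, and use $r_k\le(1+k-j)r_j$ for
$j\le k$:
\[
r_k^2h_k\le Cr_k^2e^{-k/\tau}
+C\sum_{j<k}(1+k-j)^2e^{-(k-j)/\tau}\alpha(j)r_j^4 .
\]
The right side is square summable, by \eqref{rm} and Young's convolution
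inequality. Since the samples of round $k$ are independent of $\F_k$, we have
$\|b(k)\|_{L^2}\le Cr_k^2h_k$. Thus $D(k)\to0$ and $b(k)\to0$ a.s.

Define $Z(0)=0$ and $Z(k+1)=(1-\alpha(k))Z(k)+\alpha(k)\xi(k)$, and put
$V_k=r_k^4\|Z(k)\|_F^2$. Once $r_k\ge4$ we have
$(r_{k+1}/r_k)^4\le e^{\alpha(k)}$, and therefore
\[
\E[V_{k+1}\mid\F_k]\le(1-\alpha(k))V_k+C\alpha(k)^2r_k^8 .
\]
The Robbins--Siegmund theorem and $\sum\alpha(k)=\infty$ give $r_k^2Z(k)\to0$
a.s. Take $X=\bar G-Z$. By \eqref{avg}, equation \eqref{X} holds with
$\|e(k)\|\le\|b(k)\|+Cr_k^2\|Z(k)\|\to0$.
\end{proof}

\begin{theorem}\label{th:bdd}
Consider the gated algorithm. If \eqref{are} has a solution $P>0$, then a.s.\ all
sequences $G_i(k)$ are bounded and $\chi_k(G_i(k))=1$ for all large $k$.
Otherwise every sequence $G_i(k)$ is a.s.\ unbounded.
\end{theorem}

\begin{proof}
Fix a sample path on which Lemma \ref{lem:track} holds. Recursion \eqref{X} has
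the following consequence for any $U>0$ and $\theta\in(0,1)$:
\begin{equation}\label{liminf}
\sym\Phi_k(X(k))\ge U\text{ for all large }k
\ \Longrightarrow\ \sym X(k)\ge\theta U\text{ for all large }k .
\end{equation}
By \eqref{sympi}, $\sym\Phi_k\ge S$ everywhere. So $\sym X(k)\ge3S/4$ for large
$k$. If $X(k)$ is bounded, it follows that the gate eventually equals one at
$X(k)$ and at every $G_i(k)$.

Suppose that $P$ exists, and normalize. Choose $k_0$ such that $\sym X(k)>0$ and
$\|e(k)\|\le1/H$ for $k\ge k_0$. Since
$(X-aI)^T(X-aI)=X^TX-2a\sym X+a^2I$, there is $a_{k_0}\ge1$ with
$\|X(k_0)-a_{k_0}I\|\le a_{k_0}$. Define
\begin{equation}\label{ak}
a_{k+1}-1=(1-\alpha(k)/H)(a_k-1).
\end{equation}
Assume that $\|X(k)-a_kI\|\le a_k$. The ball with center $a_kI$ and radius $a_k$
is convex and contains $0$, so Lemma \ref{lem:ball}(i) gives
$\|\Pi_k(X(k))-a_kI\|\le a_k$. With $a'=1+\lambda(a_k-1)$,
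Lemma \ref{lem:ball}(ii) then gives
\[
\|\Phi_k(X(k))+e(k)-a'I\|\le\lambda a_k+1/H=a' .
\]
Since $a_{k+1}=(1-\alpha(k))a_k+\alpha(k)a'$, we obtain
$\|X(k+1)-a_{k+1}I\|\le a_{k+1}$. By induction, $X(k)$ is bounded.

Conversely, suppose that some $G_i(k)$ is bounded. Then $X(k)$ is bounded and
$\Phi_k(X(k))=\Phi(X(k))$ for large $k$. The sequence $U_0=S$,
$U_{j+1}=\Phi(U_j)$ is increasing. If $\sym X\ge\theta U_j$ with
$\theta\in(0,1)$, then \eqref{sympi} gives
$\sym\Phi(X)\ge\Phi(\theta U_j)\ge\theta U_{j+1}$. By \eqref{liminf} and
induction on $j$, for every $j$ and $\theta$ we have $\sym X(k)\ge\theta U_j$ for
large $k$. Hence $U_j$ is bounded and converges to a matrix $U=\Phi(U)>0$. Then
$P=\Pi(U)$ solves \eqref{are}.
\end{proof}

\subsection{Convergence Analysis}

We identify the limit, then bound the error in finite time, and finally show that
the rate cannot be improved.

\subsubsection{Almost Sure Convergence}

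\begin{theorem}\label{th:as}
If \eqref{are} has a solution $P>0$, then the gated algorithm satisfies
$G_i(k)\to G^*$ a.s.\ for every $i$.
\end{theorem}

\begin{proof}
Take $k_0$ and $a_k$ as in the preceding proof, with $k_0$ so large that also
$\chi_k(X(k))=1$ for $k\ge k_0$. Put $\varrho_{k_0}=a_{k_0}$ and
\[
\varrho_{k+1}=(1-\alpha(k)/H)\varrho_k+\alpha(k)\|e(k)\| .
\]
Comparison with \eqref{ak} shows that $a_k-1\le\varrho_k\le a_k$.
Lemma \ref{lem:ball} and \eqref{X} give $\|X(k)-a_kI\|\le\varrho_k$ by induction.
Since $\sum\alpha(k)=\infty$ and $e(k)\to0$, we have $a_k\to1$ and
$\varrho_k\to0$. Thus $X(k)\to I$, and Lemma \ref{lem:track} completes the proof.
\end{proof}

\subsubsection{Finite-Time Analysis}

In this part we study the plain algorithm under a tail condition.

\begin{assumption}\label{as:tail}
The ARE has a solution $P>0$, and $\E\exp(\|\Upsilon^TP\Upsilon\|_*/\nu)\le2$ for
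some $\nu\ge1$.
\end{assumption}

\begin{remark}\label{rem:nu}
Every well-posed instance of \eqref{gauss} satisfies this with $\nu=4$. Indeed,
write $\Upsilon=\Lambda_0+z\Lambda_1$ with $z$ standard normal. By the
Cauchy--Schwarz inequality,
$\Upsilon^TP\Upsilon\le(1+z^2)\M(P)\le(1+z^2)G^*$. Moreover
$\E e^{(1+z^2)/4}=\sqrt2\,e^{1/4}<2$.
\end{remark}

Define
\[
\ell=\max_i\|(G^*)^{-1/2}L_i(G^*)^{1/2}\|\ge1,\qquad
\kappa=\begin{cases}1&\text{for common samples,}\\
\ell/\sqrt N&\text{for independent samples.}\end{cases}
\]
Fix an integer $K\ge12$, a number $\delta\in(0,1/2]$ and a step level
$\ab\in(0,1]$. Put
\begin{equation}\label{eta}
p=2\log\frac{5dNK}{\delta},\qquad q=\log\frac{4d}{\delta},\qquad
\eta=\tau\ell^2\nu^2p^3H\ab .
\end{equation}
Call the steps \emph{regular from time $s$} if
$\ab\ge\alpha(s)\ge\dots\ge\alpha(K-1)\ge\ab/4$. Write $\av$ for the mean over
$K/2\le k<K$, and let $\hat G_i(K)=\av G_i(k)$. Each sensor can compute this mean
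by itself.

For the rest of Section 3, $C$ denotes absolute constants, $c_0$ is a
sufficiently small absolute constant, and $C_0\ge24$ is a sufficiently large one.
The next three lemmas are stated in normalized coordinates, with $E_i=G_i-I$ and
$\bar E=\bar G-I$. In these coordinates $\|L_i\|\le\ell$ and
$\E\exp(\|\Upsilon\|^2/\nu)\le2$. The event
\[
\Omega_0=\{\|\Upsilon_i(k)\|^2\le\nu p\text{ for all }i\text{ and all }k<K\}
\]
therefore fails with probability at most $2NKe^{-p}$. On $\Omega_0$, inequality
\eqref{contr} gives $\|Y_i(k)\|\le5\nu p$ whenever $\|E_i(k)\|<1$.

\begin{lemma}\label{lem:mart}
Let $\A_j$, $j<K$, be $\F_j$-measurable linear maps on $\mathbb R^{d\times d}$.
Suppose that $\|\A_jZ\|\le a_j\|Z\|$ with deterministic $a_j$, and that $\A_j=0$
unless $\|\bar E(j)\|<1$. For $t\ge\max\{2,\log d\}$, with probability at least
$1-e^{-t}$,
\[
\Big\|\sum_j\A_j\xi(j)\Big\|\le C\kappa\nu t^{3/2}\Big(\sum_ja_j^2\Big)^{1/2}.
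\]
\end{lemma}

\begin{proof}
The $L^t$ norm of $\|\Upsilon\|^2$ is at most $C\nu t$, and
$\|\Pi(\bar G(j))\|\le2$ when $\A_j\ne0$. For common samples, $\A_j\xi(j)$ is
thus a martingale difference whose spectral norm has $L^t$ norm at most
$Ca_j\nu t$. For independent samples, split it into its $N$ summands. Ordered
lexicographically in $(j,i)$, these are martingale differences with $L^t$ norms
at most $Ca_j\ell\nu t/N$. In both cases apply \eqref{rx}, the bounds
$\|\cdot\|\le\|\cdot\|_{(t)}\le e\|\cdot\|$, and Markov's inequality at $e$ times
the resulting $L^t$ bound.
\end{proof}

The next lemma is the central estimate. Its starting radius $\epsilon_0=1/64$
does not depend on $H$.

\begin{lemma}\label{lem:local}
Let $\eta\le c_0$ and let the steps be regular from a time $s<K$. Start the plain
algorithm at time $s$ from deterministic matrices with
$\|E_i(s)\|\le\epsilon_0$.
\begin{itemize}
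\item[(a)] With probability at least $1-3NKe^{-p}$, for all $i$ and
$s\le k\le K$,
\begin{equation}\label{loc}
\|E_i(k)\|\le9\epsilon_0e^{-\ab(k-s)/(4H)}+\epsilon_1,\qquad
\epsilon_1:=C\big(\kappa\nu p^{3/2}\sqrt{H\ab}+\eta\big)\le\epsilon_0/4 .
\end{equation}
\item[(b)] Suppose also that $s\le K/3$ and $\ab K\ge24H\log K$. Outside a
further event of probability at most $\delta/2$, every sensor satisfies
$\|E_i(K)\|\le C\epsilon_1$ and
\[
\|\hat G_i(K)-I\|\le C\Big(\frac{\kappa\nu q^{3/2}H}{\sqrt K}+\eta\Big),\qquad
\|\Phi(\hat G_i(K))-\hat G_i(K)\|
\le C\Big(\frac{\kappa\nu p^{3/2}}{\sqrt K}+\eta\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $\kappa\le\ell$, we have $\epsilon_1\le C\sqrt\eta$. This is at most
$\epsilon_0/4$ when $c_0$ is small.

\emph{Step 1: the mean flow.} For $s\le j\le k\le K$ define
\[
f_j(E)=(1-\alpha(j))E+\alpha(j)F(E),\quad
\phi_{j,k}=f_{k-1}\circ\dots\circ f_j,\quad
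\beta_{j,k}=\prod_{t=j}^{k-1}\Big(1-\frac{\alpha(t)}H\Big),
\]
with $\phi_{k,k}$ the identity. By \eqref{contr}, $\phi_{j,k}$ is a holomorphic
self-map of the complex unit ball, and $\|\phi_{j,k}(E)\|\le\beta_{j,k}\|E\|$. If
$E$ and $E+Z$ have norm at most $1/2$, then \eqref{cauchy} and Taylor's formula
give
\begin{equation}\label{taylor}
\begin{gathered}
\|\phi_{j,k}'(E)[Z]\|\le2\beta_{j,k}\|Z\|,\\
\|\phi_{j,k}(E+Z)-\phi_{j,k}(E)-\phi_{j,k}'(E)[Z]\|\le4\beta_{j,k}\|Z\|^2 .
\end{gathered}
\end{equation}
A telescoping sum and a geometric sum give, respectively,
\begin{equation}\label{sums}
\sum_{j=s}^{k-1}\alpha(j)\beta_{j+1,k}\le H,\qquad
\sum_{k=j+1}^{K}\alpha(j)\beta_{j+1,k}\le4H .
\end{equation}

\emph{Step 2: consensus.} Let $t^*$ be the first time $k\ge s$ at which some
$\|E_i(k)\|$ exceeds $1/4$. Work on $\Omega_0$, with
$s\le j<k\le\min\{t^*,K\}$. By \eqref{cons} and $D(s)\le2\epsilon_0$,
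\begin{equation}\label{Dk}
D(k)\le8\epsilon_0e^{-(k-s)/\tau}+C\tau\ell\nu p\,\ab ,
\end{equation}
and this also holds at $k=s$. By \eqref{contr} and \eqref{cauchy}, the map
$E\mapsto\Pi(I+E)$ is $2$-Lipschitz on $\{\|E\|\le1/2\}$. Hence
\begin{equation}\label{bk}
\|b(j)\|\le3\ell\nu p\,D(j),\qquad\|\xi(j)+b(j)\|\le C\ell\nu p .
\end{equation}

\emph{Step 3: expansion along the flow.} Equation \eqref{avg} reads
\[
\bar E(j+1)=f_j(\bar E(j))+\alpha(j)(\xi(j)+b(j)).
\]
The first term has norm at most $1/4$. The second has norm at most
$C\eta\le1/4$. So \eqref{taylor} applies to each summand in the identity
\[
\bar E(k)-\phi_{s,k}(\bar E(s))
=\sum_{j=s}^{k-1}\big[\phi_{j+1,k}(\bar E(j+1))
-\phi_{j+1,k}(f_j(\bar E(j)))\big].
\]
Define $\A_{j,k}=\alpha(j)\phi'_{j+1,k}(f_j(\bar E(j)))$ if
$s\le j<\min\{k,t^*\}$, and $\A_{j,k}=0$ otherwise. This definition does not
involve $\Omega_0$, and $\A_{j,k}$ is $\F_j$-measurable. We obtain
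\begin{equation}\label{exp}
\bar E(k)=\phi_{s,k}(\bar E(s))+\sum_j\A_{j,k}\xi(j)+\mathcal R(k).
\end{equation}
By \eqref{taylor}--\eqref{bk} and $\sum_{t\ge0}e^{-t/\tau}\le2\tau$,
\begin{align*}
\|\mathcal R(k)\|&\le\sum_{j=s}^{k-1}\beta_{j+1,k}
\big(2\alpha(j)\|b(j)\|+4\alpha(j)^2\|\xi(j)+b(j)\|^2\big)\\
&\le C\tau\ell\nu p\,\ab+C\tau\ell^2\nu^2p^2H\ab\le C\eta .
\end{align*}
The map $\A_{j,k}$ has norm at most $2\alpha(j)\beta_{j+1,k}$. By \eqref{sums},
the squares of these bounds sum to at most $4H\ab$. Apply Lemma \ref{lem:mart}
with $t=p$ for each $k$. Outside an event of probability $Ke^{-p}$, every
martingale sum in \eqref{exp} has norm at most $C\kappa\nu p^{3/2}\sqrt{H\ab}$.

Both $\beta_{s,k}$ and $e^{-(k-s)/\tau}$ are at most $e^{-\ab(k-s)/(4H)}$, the
latter because $\tau\ab\le1$. Adding \eqref{Dk} to the bound on \eqref{exp}
proves \eqref{loc} for $k\le\min\{t^*,K\}$. The bound in \eqref{loc} is less than
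$1/4$, so $t^*>K$. This proves (a).

\emph{Step 4: the time average.} For $k\ge K/2$ we have
$e^{-\ab(k-s)/(4H)}\le1/K\le\ab$. On the event of (a), for these $k$,
\[
\|E_i(k)\|\le C\epsilon_1\quad(k\le K),\qquad
\|\phi_{s,k}(\bar E(s))\|+D(k)+\|b(k)\|\le C\eta\quad(k<K).
\]
By \eqref{exp}, $\hat G_i(K)-I$ differs from $\sum_j(\av\A_{j,k})\xi(j)$ by at
most $C\eta$. The mean contains at least $K/3$ terms, so \eqref{sums} bounds the
norm of $\av\A_{j,k}$ by $24H/K$. Lemma \ref{lem:mart} with $t=q$ gives the bound
on $\hat G_i(K)-I$.

\emph{Step 5: the residual.} By \eqref{avg},
\[
\av\big[F(\bar E(k))-\bar E(k)\big]
=\av\frac{\bar E(k+1)-\bar E(k)}{\alpha(k)}-\av\xi(k)-\av b(k).
\]
The sequence $1/\alpha(k)$ is monotone and at most $4/\ab$. Summation by parts
bounds the first term on the right by $C\epsilon_1/(\ab K)$. Since $\ab K\ge H$,
this is at most $C(\kappa\nu p^{3/2}/\sqrt K+\eta)$. Lemma \ref{lem:mart} with
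$t=q$, applied to the sum stopped at $t^*$, bounds the second term by
$C\kappa\nu q^{3/2}/\sqrt K$. The third is at most $C\eta$.

Finally, for $\|E\|\le1/2$ the definition of $\Pi$ gives
$\|F(E)-\M(E_{xx})\|\le2\|E\|^2$. Since $\M$ is linear,
$\Phi(\hat G_i(K))-\hat G_i(K)$ differs from $\av[F(\bar E(k))-\bar E(k)]$ by at
most $C(\epsilon_1^2+\eta)\le C\eta$. The two applications of
Lemma \ref{lem:mart} with $t=q$ fail with total probability at most
$2e^{-q}\le\delta/2$.
\end{proof}

It remains to reach the ball of radius $\epsilon_0$ from the known matrix $S$. We
use either of two conditions:
\begin{itemize}
\item[(I)] $H\eta\le c_0$, and the gains are arbitrary;
\item[(II)] $\eta\le c_0$, and $L_i=l_iI$ with $0\le\ab l_i\le w_{ii}(k)$ for all
$i$ and $k$.
\end{itemize}

\begin{lemma}\label{lem:entry}
Let $G_i(0)=S$ for all $i$, let the steps be regular from time $0$, and let
$\ab K\ge C_0H\log K$. Under (I) or (II), there is a deterministic time
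$s\le K/3$ such that $\max_i\|E_i(s)\|\le\epsilon_0$ with probability at least
$1-6NK^2e^{-p}$.
\end{lemma}

\begin{proof}
Put $K_1=\lceil20H/\ab\rceil$. The hypothesis implies $H\le K$. For large $C_0$,
both $K_1$ and $K_1\lceil127\log H\rceil$ are therefore at most $K/3$.

\emph{Case (I).} By \eqref{norm}, $\|E_i(0)\|\le\lambda$. Let $t^*$ be the first
time at which some $\|E_i(k)\|$ exceeds $1-1/(2H)$. Define $Z(0)=0$ and
\[
Z(k+1)=(1-\alpha(k))Z(k)+\alpha(k)\mathbf 1_{\{k<t^*\}}\xi(k).
\]
The squared weights of the $\xi(j)$ in $Z(k)$ sum to at most $\ab$. By
Lemma \ref{lem:mart}, outside an event of probability $Ke^{-p}$ we have
$\|Z(k)\|\le C\sqrt{\eta/H}$ for all $k\le K$. On $\Omega_0$, estimate
\eqref{cons} gives $D(k)\le C\tau\ell\nu p\,\ab$ for $k\le\min\{t^*,K\}$. By
\eqref{cauchy}, $E\mapsto\Pi(I+E)$ is $2H$-Lipschitz on the ball of radius
$1-1/(2H)$. Hence $\|b(k)\|\le3H\ell\nu p\,D(k)\le C\eta$ for
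$k<\min\{t^*,K\}$. Under (I), all three bounds are at most $\epsilon_0/(8H)$.

The matrix $X=\bar E-Z$ satisfies
$X(k+1)=(1-\alpha(k))X(k)+\alpha(k)[F(\bar E(k))+b(k)]$ for $k<t^*$. By
\eqref{contr},
\[
\|X(k+1)\|\le(1-\alpha(k)/H)\|X(k)\|+\alpha(k)\epsilon_0/(4H).
\]
It follows that, for $k\le\min\{t^*,K\}$,
\[
\|E_i(k)\|\le\beta_{0,k}\lambda+(1-\beta_{0,k})\frac{\epsilon_0}4
+\frac{\epsilon_0}{4H}
\le\max\Big\{\lambda,\frac{\epsilon_0}4\Big\}+\frac{\epsilon_0}{4H}
\le1-\frac1{2H}.
\]
Thus $t^*>K$. At $s=K_1$ the first of these bounds is at most
$e^{-5}+\epsilon_0/2\le\epsilon_0$.

\emph{Case (II).} One round sends $G_i$ to
\[
\sum_{j\ne i}w_{ij}G_j+(w_{ii}-\alpha l_i)G_i
+\alpha l_i\big(S+\Upsilon_i^T\Pi(G_i)\Upsilon_i\big).
\]
This map $\Theta$ preserves $N$-tuples of positive definite matrices and is
monotone on them. It also satisfies $\Theta(t\mathbf G)\ge t\Theta(\mathbf G)$
for $0<t\le1$. Compositions of such maps have the same properties.

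Divide time into blocks of $K_1$ rounds. In each block, start two auxiliary
copies of the algorithm with the same samples, one with all sensors at
$(1-\epsilon_0)I$ and one with all sensors at $(1+\epsilon_0)I$. Apply
Lemma \ref{lem:local}(a) to these copies, of which there are at most $2K$. With
probability at least $1-6NK^2e^{-p}$, each copy ends its block within distance
$9e^{-5}\epsilon_0+\epsilon_0/4\le\epsilon_0/2$ of $I$.

On this event, suppose that $t(1-\epsilon_0)I\le G_i\le(1+\epsilon_0)I$ for all
$i$ at the start of a block, where $0<t\le1$. Comparison with the two copies
gives $t(1-\epsilon_0/2)I\le G_i\le(1+\epsilon_0)I$ at its end. So $t$ can be
replaced by $\min\{1,127t/126\}$. Initially $t=1/H$ is admissible, by
\eqref{norm}. After $\lceil127\log H\rceil$ blocks we reach $t=1$.
\end{proof}

\subsubsection{The Optimal Rate}

The following lower bound applies to every learning method, including centralized
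methods that know the structure \eqref{gauss}.

\begin{theorem}\label{th:low}
Let $h\ge4$, $0<\varepsilon<1/12$ and $0<\delta<1/4$. There are two instances of
\eqref{gauss}, with $n=2$, $m=1$ and $H\le h+2$, that differ only in $\sigma$ and
have the following property. Fix either of the tasks
\begin{itemize}
\item[(i)] return a matrix $\hat G$ with $\|\hat G-G^*\|_*\le\varepsilon$;
\item[(ii)] return a linear feedback with cost at most
$(1+\varepsilon^2)x(0)^TPx(0)$ for every $x(0)$.
\end{itemize}
Any procedure that uses $M$ independent samples of $\omega$, and succeeds with
probability at least $1-\delta$ on both instances, must have
\[
M\ge\frac{h^2}{144\,\varepsilon^2}\log\frac1{4\delta}.
\]
\end{theorem}

\begin{proof}
Take $Q=I$, $R=h$, $\mu=0$, $\sigma^2=1-1/v$ and the system
\[
x_1(k+1)=0,\qquad x_2(k+1)=x_1(k)+\omega(k)x_2(k)+u(k).
\]
Substitution in \eqref{are} shows that $P=\diag(1+hv/(h+v),\,v)$. The quadratic
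form of $G^*$ is
\[
x_1^2+vx_2^2+hu^2+v(x_1+u)^2 .
\]
Use the two values $v_0=h$ and $v_1=h/(1+12\varepsilon)$. Since
$(x_1+u)^2\le(1+1/h)(x_1^2+hu^2)$, both instances have $H\le h+2$.

Success in (i) implies $|\hat G_{22}-v|\le\varepsilon v$, and
$(1+\varepsilon)v_1<(1-\varepsilon)v_0$. For (ii), start from $x(0)=\col(1,0)$. A
first input $u$ leads to cost at least $P_{11}+(h+v)(u+v/(h+v))^2$. Since
$P_{11}\le h+v$, success implies $|u+v/(h+v)|\le\varepsilon$. The two values of
$v/(h+v)$ differ by more than $2\varepsilon$. So either task yields a test
between the instances with both error probabilities at most $\delta$.

Since $\sigma_1^2\ge1/2$, the number $t=\sigma_0^2/\sigma_1^2-1$ lies in
$[0,24\varepsilon/h]$. The Kullback--Leibler divergence per sample is
$(t-\log(1+t))/2\le144\varepsilon^2/h^2$. By the Bretagnolle--Huber inequality
\cite[Lemma 2.6]{tsy}, the two error probabilities of any test sum to at least
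$\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the total divergence. Hence
$4\delta\ge\exp(-144M\varepsilon^2/h^2)$.
\end{proof}

The preceding results combine into the main theorem, which we state in the
original coordinates.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:net} and \ref{as:sam} hold, and let $L_1,\dots,L_N$ be
real matrices with $\sum_iL_i=NI$.
\begin{itemize}
\item[(a)] For any initial values and any steps satisfying \eqref{rm}, the gated
algorithm converges a.s.\ if and only if \eqref{are} has a solution $P>0$. In
that case every $G_i(k)$ tends to $G^*$, and a.s.\ all but finitely many updates
are plain updates.
\item[(b)] Let Assumption \ref{as:tail} hold, and let $p,q,\eta$ be as in
\eqref{eta}. Run the plain algorithm from $G_i(0)=S$ with steps that are regular
from time $0$. Suppose that $\ab K\ge C_0H\log K$ and that (I) or (II) holds.
With probability at least $1-\delta$, every sensor satisfies
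\begin{align}
\|G_i(K)-G^*\|_*&\le C\big(\kappa\nu p^{3/2}\sqrt{H\ab}+\eta\big),\label{m1}\\
\|\hat G_i(K)-G^*\|_*&\le C\Big(\frac{\kappa\nu q^{3/2}H}{\sqrt K}+\eta\Big).
\label{m2}
\end{align}
On the same event, if $\theta:=CH(\kappa\nu p^{3/2}/\sqrt K+\eta)<1$, then every
feedback $u=\Gamma(\hat G_i(K))x$ is stabilizing and has cost at most
$x(0)^TPx(0)/(1-\theta^2)$.
\item[(c)] Let Assumption \ref{as:tail} hold, and let $\alpha(k)=(k+2)^{-\gamma}$
with $1/2<\gamma<1$. From any initial values, the gated algorithm satisfies, for
every $i$,
\[
\limsup_{K\to\infty}\frac{\sqrt K}{(\log K)^{3/2}}\,\|\hat G_i(K)-G^*\|_*
\le C\kappa\nu H\qquad\text{a.s.}
\]
\end{itemize}
The constants $C$, $C_0$ and $c_0$ are absolute.
\end{theorem}

\begin{proof}
Part (a) follows from Theorems \ref{th:bdd} and \ref{th:as}.

For (b), take $s$ from Lemma \ref{lem:entry} and apply Lemma \ref{lem:local}
conditionally on $\F_s$. The total failure probability is at most
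$9NK^2e^{-p}+\delta/2\le\delta$. This gives \eqref{m1} and \eqref{m2}. On the
same event $\|\hat G_i(K)-G^*\|_*\le1/4$, so $\sym\hat G_i(K)>0$. The claim about
the feedback follows from the residual bound of Lemma \ref{lem:local}(b), the
inequality $\|\cdot\|_S\le H\|\cdot\|_*$ and Lemma \ref{lem:ctrl}.

For (c), given $K$, take $s=\lceil K/4\rceil$, $\ab=\alpha(s)$ and
$\delta=K^{-2}$. The steps are regular from time $s$, and
$\eta=O(K^{-\gamma}\log^3K)=o(K^{-1/2})$. For large $K$ we have $\eta\le c_0$,
$\ab K\ge24H\log K$ and $r_s\ge2H$. Let $\Omega_K\in\F_s$ be the event that
$\max_i\|G_i(s)-G^*\|_*\le\epsilon_0$. On $\Omega_K$, apply
Lemma \ref{lem:local} conditionally to the plain algorithm started from the
matrices $G_i(s)$. Except with probability $K^{-2}$, its conclusions hold and
this run stays within $1/4$ of $G^*$ in $\|\cdot\|_*$. The gate equals one on
that ball, so the run agrees with the gated run up to time $K$. By part (a),
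a.s.\ $\Omega_K$ occurs for all large $K$. By the Borel--Cantelli lemma, a.s.\
\eqref{m2} holds for all large $K$, with $q=\log(4dK^2)$.
\end{proof}

\begin{remark}
Consider model \eqref{gauss}, where $\nu=4$, with the constant step
$\ab=C_0H\log K/K$. Under (II), both $G_i(K)$ and $\hat G_i(K)$ have relative
error at most $\varepsilon\in(0,1]$ after
\[
K=\tilde O\Big(\frac{\kappa^2H^2}{\varepsilon^2}
+\frac{\tau\ell^2H^2}{\varepsilon}\Big)
\]
rounds. For arbitrary gains, condition (I) adds $\tilde O(\tau\ell^2H^3)$ rounds.
Relative excess cost $\varepsilon^2$ is reached after
$\tilde O(\kappa^2H^2/\varepsilon^2+\tau\ell^2H^3/\varepsilon)$ rounds. The
leading term $\kappa^2H^2/\varepsilon^2$ matches Theorem \ref{th:low} in two
settings. For common samples and any gains, $\kappa=1$ and $M=K$. For independent
samples and $L_i=I$, we have $\kappa^2=1/N$ and $M=NK$. We do not claim that the
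terms containing $\tau$ are optimal.
\end{remark}

\begin{remark}
Knowledge of $H$ is not needed. Part (c) uses none, and the constant step
$K^{-2/3}$ gives the leading term of \eqref{m2} for large $K$. For the scalar
gains of (II), the constant step $K^{-1/2}$ gives
\[
\|\hat G_i(K)-G^*\|_*\le C\tau\ell^2\nu^2p^3H/\sqrt K
\]
as soon as the right side is below a small absolute constant. Taking $N=1$ shows
that the time average of the algorithm of \cite{du} is minimax optimal, up to
logarithms, with a step that depends only on $K$.
\end{remark}

\section{Numerical Example}

The following example, computed exactly, shows that
Theorem \ref{th:main}(a) is false without the gate. In \eqref{gauss}, take
$\mu=0$, any $\bar A$ and $\bar B$, and
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
Q=\begin{bmatrix}1&0\\0&4\end{bmatrix},\qquad R=1 .
\]
Use two sensors with common samples and $w_{ij}=1/2$. The initial values are
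$G_1(0)=3S$ and $G_2(0)=S$. The steps are $\alpha(0)=1$ and $\alpha(k)=a/k$ for
$k\ge1$. The gains are $L_1=I+\Lambda$ and $L_2=I-\Lambda$, where
\[
\Lambda=\frac1{21}\begin{bmatrix}-30&21&-30\\9&-7&9\\-30&21&-30\end{bmatrix}.
\]

\begin{proposition}
For every $\delta>0$ there are $\sigma>0$ and $a\in(0,1]$ with the following
property. The ARE has a solution $P>0$, but with probability at least $1-\delta$
both sensors of the plain algorithm converge to a nonsymmetric matrix whose
feedback is not stabilizing.
\end{proposition}

\begin{proof}
The pair $(A,B)$ is controllable. So for small $\sigma$ a stabilizing feedback
exists and the ARE is solvable.

First let $\sigma=0$, so that $\Upsilon=[A\ \ B]$. Direct multiplication shows
that
\[
G^\sharp=\begin{bmatrix}-1&-3&-2\\3&7&3\\-2&-3&-1\end{bmatrix}
\quad\text{satisfies}\quad
\Pi(G^\sharp)=\begin{bmatrix}3&3\\-3&-2\end{bmatrix},\quad
\Phi(G^\sharp)=G^\sharp .
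\]
With $U=\Upsilon^TQ\Upsilon$, the first round gives
$\bar G(1)=S+2U+\Lambda(U-S)=G^\sharp$.

Put $\Gamma_1=\Gamma((G^\sharp)^T)=[-2\ \ 3]$ and
$\Gamma_2=\Gamma(G^\sharp)=[-2\ \ {-3}]$. The eigenvalues of $A+B\Gamma_1$ are
$(3\pm\sqrt5)/2$. Those of $A+B\Gamma_2$ are $(-3\pm\sqrt5)/2$, so $\Gamma_2$ is
not stabilizing. Moreover,
\[
\Phi'(G^\sharp)[Z]=\Upsilon^T\col(I,\Gamma_1)^T\,Z\,\col(I,\Gamma_2)\Upsilon .
\]
Each nonzero eigenvalue of this map is a product of an eigenvalue of
$A+B\Gamma_1$ and one of $A+B\Gamma_2$, and is therefore negative. Hence
$\Phi'(G^\sharp)-\mathrm{Id}$ is Hurwitz.

For small $\sigma$, the implicit function theorem gives a fixed point $G_\sigma$
of $\Phi$, with $G_\sigma\to G^\sharp$ as $\sigma\to0$. It is nonsymmetric, and
the mean closed-loop matrix $A+B\Gamma(G_\sigma)$ is unstable. Lyapunov's theorem
gives an inner product on $\mathbb R^{3\times3}$, with norm $|\cdot|_o$, and
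constants $c,\varrho>0$, all independent of small $\sigma$, such that $\Pi$ is
smooth and
\[
\langle G-G_\sigma,\Phi(G)-G\rangle_o\le-c|G-G_\sigma|_o^2
\qquad\text{on }\{|G-G_\sigma|_o\le2\varrho\}.
\]

Put $V_k=|\bar G(k)-G_\sigma|_o^2+|G_1(k)-G_2(k)|_o^2$, and let $t^*$ be the
first time $k\ge2$ with $V_k>\varrho^2$. We have
$G_1(k+1)-G_2(k+1)=\alpha(k)(L_1Y_1(k)-L_2Y_2(k))$. Together with \eqref{avg},
this gives, for $2\le k<t^*$ and small $a$,
\begin{align*}
\E[V_{k+1}\mid\F_k]
&\le(1-2c\alpha(k))|\bar G(k)-G_\sigma|_o^2
+C_1\alpha(k)|G_1(k)-G_2(k)|_o+C_1\alpha(k)^2\\
&\le(1-2c\alpha(k))V_k+C_2\alpha(k)^2 ,
\end{align*}
where $C_1$ and $C_2$ do not depend on $a$ or on small $\sigma$. Thus
$V_{\min\{k,t^*\}}+C_2\sum_{j\ge k}\alpha(j)^2$ is a nonnegative supermartingale
given $\F_2$. Its maximal inequality gives
\[
\mathbb P(t^*<\infty\mid\F_2)\le(V_2+C_2a^2)/\varrho^2 .
\]
On $\{t^*=\infty\}$, the Robbins--Siegmund theorem gives $V_k\to0$ a.s.

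Finally, $G_i(2)=\bar G(1)+aL_iY_i(1)$, where $Y_i(1)$ does not depend on $a$.
Also $\bar G(1)\to G^\sharp$ in probability as $\sigma\to0$. Choosing first
$\sigma$ and then $a$ small makes $V_2$ small in probability, and hence
$\mathbb P(t^*<\infty)\le\delta$.
\end{proof}

On the same data, the gated algorithm converges a.s.\ to $G^*$ by
Theorem \ref{th:main}(a).

\section{Conclusion}

Matrix gains can lead distributed Q-learning to a wrong root of the Riccati
equation. A local gate removes this failure and makes convergence equivalent to
well-posedness of the LQ problem. With suitable steps, every sensor learns the
optimal Q-matrix and a stabilizing controller at rates whose leading terms are
minimax optimal up to logarithms. It remains open whether the additional
$\tilde O(\tau\ell^2H^3)$ rounds required here for general matrix gains are
necessary, and whether the same rates hold when only states and inputs are
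observed.

\begin{thebibliography}{99}

\bibitem{won} W. M. Wonham, ``Optimal stationary control of a linear system with
state-dependent noise,'' \emph{SIAM J. Control}, vol.~5, pp.~486--500, 1967.

\bibitem{akg} M. Athans, R. Ku and S. Gershwin, ``The uncertainty threshold
principle: some fundamental limitations of optimal decision making under dynamic
uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol.~22, pp.~491--495, 1977.

\bibitem{dk} W. L. De Koning, ``Infinite horizon optimal control of linear
discrete time systems with stochastic parameters,'' \emph{Automatica}, vol.~18,
pp.~443--453, 1982.

\bibitem{cp} P. Coppens and P. Patrinos, ``Sample complexity of data-driven
stochastic LQR with multiplicative uncertainty,'' arXiv:2005.12167, 2020.

\bibitem{du} K. Du, Q. Meng and F. Zhang, ``A Q-learning algorithm for
discrete-time linear-quadratic control with random parameters of unknown
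distribution: convergence and stabilization,'' \emph{SIAM J. Control Optim.},
vol.~60, 2022; arXiv:2011.04970.

\bibitem{zxl} Z. Zhang, J. Xu and X. Li, ``Distributed Q-learning for stochastic
LQ control with unknown uncertainty,'' arXiv:2201.05342, 2022. Our comments refer
to this version. Journal version: ``A distributed stochastic approximation
algorithm for stochastic LQ control with unknown uncertainty,''
\emph{Automatica}, vol.~151, 110917, 2023.

\bibitem{zxfl} Z. Zhang, J. Xu, M. Fu and X. Li, ``Decentralized control for
optimal LQ problems in stochastic systems with unknown uncertainties,''
\emph{J. Franklin Inst.}, vol.~361, 107274, 2024.

\bibitem{bfh} P. Bianchi, G. Fort and W. Hachem, ``Performance of a distributed
stochastic approximation algorithm,'' \emph{IEEE Trans. Inform. Theory}, vol.~59,
pp.~7405--7418, 2013.

\bibitem{lc} J. Lei and H.-F. Chen, ``Distributed stochastic approximation
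algorithm with expanding truncations: algorithm and applications,''
arXiv:1410.7180, 2014.

\bibitem{tk} G. Thoppe and B. Kumar, ``A law of iterated logarithm for
multi-agent reinforcement learning,'' arXiv:2110.15092, 2021.

\bibitem{wai} M. J. Wainwright, ``Stochastic approximation with cone-contractive
operators: sharp $\ell_\infty$-bounds for Q-learning,'' arXiv:1905.06265, 2019.

\bibitem{li} G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi, ``Is Q-learning minimax
optimal? A tight sample complexity analysis,'' \emph{Oper. Res.}, vol.~72, 2024;
arXiv:2102.06548.

\bibitem{mai} S. Maity, F. Zhu, A. Mitra and R. W. Heath Jr., ``Variance-reduced
Q-learning over static and time-varying networks,'' arXiv:2607.21876, 2026.

\bibitem{tsi} J. N. Tsitsiklis, ``Asynchronous stochastic approximation and
Q-learning,'' \emph{Mach. Learn.}, vol.~16, pp.~185--202, 1994.

\bibitem{pj} B. T. Polyak and A. B. Juditsky, ``Acceleration of stochastic
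approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol.~30,
pp.~838--855, 1992.

\bibitem{tb} G. Thoppe and V. S. Borkar, ``A concentration bound for stochastic
approximation via Alekseev's formula,'' \emph{Stoch. Syst.}, vol.~9, 2019;
arXiv:1506.08657.

\bibitem{bd} A. N. Bishop and P. Del Moral, ``On the stability of matrix-valued
Riccati diffusions,'' \emph{Electron. J. Probab.}, vol.~24, 2019;
arXiv:1808.00235.

\bibitem{red} R. M. Redheffer, ``On a certain linear fractional
transformation,'' \emph{J. Math. and Phys.}, vol.~39, pp.~269--286, 1960.

\bibitem{bou} P. Bougerol, ``Kalman filtering with random coefficients and
contractions,'' \emph{SIAM J. Control Optim.}, vol.~31, pp.~942--959, 1993.

\bibitem{rs} H. Robbins and D. Siegmund, ``A convergence theorem for non negative
almost supermartingales and some applications,'' in \emph{Optimizing Methods in
Statistics}, Academic Press, 1971, pp.~233--257.

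\bibitem{rx} \'E. Ricard and Q. Xu, ``A noncommutative martingale convexity
inequality,'' \emph{Ann. Probab.}, vol.~44, pp.~867--882, 2016.

\bibitem{tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation},
Springer, 2009.

\end{thebibliography}
\end{document}
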